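# The Hypergraphical Representation of $K$ Topics Has Order Exactly $K+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypergraph-induced multinomial model describes a document by the set of words it contains and by repetition intensities normalized over that set. The model is motivated by higher-order co-occurrence, but the order it requires has not been determined. In bag-of-words models, pairs of words determine the span of the topics, however many topics there are. We show that for $K\ge2$ repetition topics the order is exactly $K+1$. On a large vocabulary, for almost every topic matrix, every nearby matrix can reproduce the joint laws of all sets of $K$ word counts. At order $K+1$, the span is encoded in the kernel of a hypergraph Laplacian with a dimension-free spectral gap. For fixed $K$, the high order costs nothing in the rate of estimation. From $n$ documents of length about $m$ on $p$ words, a polynomial-time algorithm recovers $K$ and attains the minimax rate $\sqrt{p/(nm)}$. It needs no initial guess and no parametric model for word occurrence. It applies down to $K+1$ distinct words and two repetitions per document, and neither number can be reduced.

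## 1 Introduction

Topic models summarize a corpus by a few word profiles. A basic step in estimating these profiles is to recover their linear span, which we call the *topic space*.

In the bag-of-words model of Hofmann (1999), this step needs only pairs of words. If $A$ is the topic matrix and $w$ is a document's vector of topic weights, two tokens have joint law $A\,\mathbb E[ww^\top]A^\top$. This identity underlies the methods of Arora et al. (2012), Bing et al. (2020) and Ke and Wang (2024). Two entries per row likewise determine the row space of a low-rank matrix when the sampling is independent of the matrix (Cao et al., 2023; see also Zhang et al., 2026).

Gao et al. (2026) argue that pairwise structure is too restrictive and represent each document as a weighted hyperedge. Their H-Multinomial distribution draws a set of words and then allocates repetitions with probabilities normalized over that set. This raises a question about their model: **how many words must be examined jointly to recover the repetition topics?** Their theory concerns long documents, which contain a constant fraction of the vocabulary, and an algorithm started near the truth. They estimate $K$ from word occurrence alone, because the normalization hides the repetition matrix.

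Related work does not settle the question. The repetition layer is a mixed Luce choice model. The identifiability results of Chierichetti et al. (2018), Tang (2020) and Zhang et al. (2022) concern two-component mixtures, whereas here the mixing law is unrestricted. A $K$-dimensional subspace is known to be determined by its projections on $K+1$ coordinates (Pimentel-Alarcón et al., 2015), which impose linear equations on its Plücker coordinates (Tsakiris, 2023). These noiseless results do not say whether averaging over documents lowers the order, as it does for Cao et al. (2023). Nor do they give an estimator from noisy counts when most $(K+1)$-sets of words never occur.

We prove three main results. First, the order is exactly $K+1$, even when words occur independently of the topics. Second, $K$ and the topic space are determined by the kernels of a sequence of Laplacians. Third, both can be estimated in polynomial time from order $p$ short documents, although there are order $p^{K+1}$ word sets of the required size, and the error of the estimated space is minimax optimal.

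Section 2 determines the order, Section 3 constructs the estimator, and Section 4 states its guarantees. Section 5 discusses limitations. All proofs are in the supplementary material below.

## 2 Co-occurrence Order via Hypergraph Skeletons

Let $\Delta$ be the probability simplex in $\mathbb R^K$. Let $P\in(0,1)^{p\times K}$ hold the occurrence probabilities, and let the repetition topics be the columns of a matrix in
$$\mathcal A=\{A\in(0,\infty)^{p\times K}:\ A^\top\mathbf 1=p\mathbf 1\}.$$
We write $A_T$ for the rows indexed by $T$, $\mathbf 1_S$ for the indicator vector of $S$, and $y(S)=\sum_{j\in S}y_j$. The orthogonal projection onto the topic space $\operatorname{col}(A)$ is $\Pi_A$.

A document with weights $w\in\Delta$ has parameters $q=Pw$ and $\lambda=Aw$. Its support $S$ contains each word $j$ independently with probability $q_j$. Its count vector is $d=\mathbf 1_S+r$, where
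$$r\mid(w,S,s)\sim\text{Multinomial}(s,\theta),\qquad \theta_j=\frac{\lambda_j\mathbf 1\{j\in S\}}{\lambda(S)},\tag{2.1}$$
and $d=0$ if $S$ is empty. This is the H-Multinomial distribution with the low-rank structure of Gao et al. (2026), in one time window. In this section $P$ and $s$ are fixed, $w$ has an unknown law $G$, and $\mathbb P_{A,G}$ denotes the law of $d$.

**Definition 2.1 (Skeleton).** The *$k$-skeleton* of a document law is the family of laws of $(d_j)_{j\in T}$ over all $|T|\le k$.

The 2-skeleton contains the expectation of every co-occurrence graph whose edge weights are functions of two word counts.

**Proposition 2.1 (Order $K+1$ suffices).** *Suppose that $s\ge2$, $p>K$, and that $A$ and $\mathbb E[ww^\top]$ have rank $K$. Every $K$-topic model with the same $(K+1)$-skeleton as $\mathbb P_{A,G}$ has the same topic space.*

One order lower, the skeleton places no local restriction on $A$.

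**Theorem 2.1 (Order $K$ does not suffice).** *Let $K\ge2$, $s\ge1$ and $p\ge2K(K+2s)$. Fix any $P$, and any $G$ with a nonzero absolutely continuous part on $\Delta$. Almost every $A\in\mathcal A$ has a neighborhood in $\mathcal A$ with the following property. For every $A'$ in it, there is a law $G'$ with $1/2\le dG'/dG\le3/2$ such that $\mathbb P_{A,G}$ and $\mathbb P_{A',G'}$ have*

1. *the same $K$-skeleton;*
2. *the same law of the entire support $S$;*
3. *the same probability for every document with at most $K$ distinct words.*

The law $G$ may have atoms at the vertices of $\Delta$, so anchor documents do not remove the ambiguity. The neighborhood depends on $p$. The next theorem gives an ambiguity that does not shrink as the vocabulary grows.

**Theorem 2.2 (Dimension-free separation).** *Fix $K\ge2$, $s\ge1$ and $\mu>0$. Let every entry of $P$ equal $\mu/p$, and let $G$ be uniform. There is $c>0$ such that, for all large $p$ divisible by $K+1$, two laws $\mathbb P_{A,G}$ and $\mathbb P_{A',G'}$ have the same $K$-skeleton while*
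$$\|\Pi_A-\Pi_{A'}\|_F\ge c.$$
*Both matrices have entries in $[c,1/c]$ and $K$-th singular value at least $c\sqrt p$, and $1/2\le dG'/dG\le3/2$.*

Here the support is independent of the topics. The increase from order $2$ to order $K+1$ is therefore caused by the normalization in (2.1).

## 3 Topic Space Modeling

### 3.1 General Principles

Normalization changes the scale of $\lambda$ on the support but preserves its direction. Hence
$$\det[\theta_T,\ A_T]=0\qquad\text{for all }T\subset S\text{ with }|T|=K+1.$$
This holds for each document, however its support was selected, so we need not model the support. The equation is linear in the $K\times K$ minors of $A$, and its square has an unbiased estimator once there are two repetitions. Summing these squares gives an eigenvalue problem. We reduce that problem to bounded dimension and then refine its solution.

### 3.2 Model Specification via Exterior Products

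From now on we observe $n$ independent documents satisfying (2.1). The triple $(w_i,S_i,s_i)$ may have any joint law, and this law may change with $i$. In particular, the weights may be deterministic and word occurrences may be dependent.

Our target is $\operatorname{col}(A)$, which is invariant under relabeling and changes of basis. Anchor conditions recover $A$ from it. For example, suppose that all entries of $A$ are at least $l_a$, and that each topic has a word exceeding $l_a$ in that topic only. Then the topics are the vertices of $\{v\in\operatorname{col}(A):v([p])=p,\ v\ge l_a\}$.

For vectors and matrices with $p$ rows, put $\|B\|^2=p^{-1}\|B\|_F^2$. Orthonormality in $\mathbb R^p$ refers to this scaling, and $|\cdot|$ denotes the unscaled Euclidean norm. A *$k$-form* is an array $\omega=(\omega_T)_{|T|=k}$ with $\|\omega\|^2=p^{-k}\sum_T\omega_T^2$. For $f\in\mathbb R^p$ and $T=\{j_0<\dots<j_k\}$, set
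$$(f\wedge\omega)_T=\sum_{l=0}^k(-1)^lf_{j_l}\,\omega_{T\setminus\{j_l\}}.$$
A matrix $B\in\mathbb R^{p\times k}$ defines the form $(\wedge B)_T=\det B_T$. If $u_1,\dots,u_p$ are orthonormal, their products $u_I=\bigwedge_{l\in I}u_l$ with $|I|=k$ are an orthonormal basis of the $k$-forms.

### 3.3 Estimation

Fix a length threshold $m\in[1,p]$ and a constant $\rho>0$. Define
$$\chi_i=\mathbf 1\{|S_i|\ge m,\ s_i\ge\max(2,\rho|S_i|)\},\qquad Y_i=|S_i|^2\,\frac{r_ir_i^\top-\operatorname{diag}(r_i)}{s_i(s_i-1)}.$$
Documents with $\chi_i=0$ contribute zero to all empirical sums. The *repetition Laplacian* $\hat L_k$ is given by
$$\langle\omega,\hat L_k\omega'\rangle=\frac1n\sum_i\frac1{|S_i|^{k+1}}\sum_{\substack{T\subset S_i\\|T|=k+1}}\ \sum_{j,j'\in T}Y_{i,jj'}\,(\mathbf 1_j\wedge\omega)_T\,(\mathbf 1_{j'}\wedge\omega')_T,\tag{3.1}$$
and we write $L_k=\mathbb E\hat L_k$. The sets $T$ need not be enumerated. With $\Sigma_i=B_{S_i}^\top B'_{S_i}/|S_i|$, the Cauchy–Binet formula gives
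$$\langle\wedge B,\hat L_k(\wedge B')\rangle=\frac1n\sum_i\left\{\frac{\operatorname{tr}Y_i}{|S_i|}\det\Sigma_i-\frac{\operatorname{tr}\{\operatorname{adj}(\Sigma_i)B^\top Y_iB'\}}{|S_i|^2}\right\}.\tag{3.2}$$

For one topic, finding Luce weights as a null vector is the idea of spectral ranking (Maystre and Grossglauser, 2015; Negahban et al., 2017). Laplacians on forms were used for ranking by Jiang et al. (2011).

To reduce the dimension, we use the dissimilarities
$$\hat D_{jj'}=\frac{p^2}{n}\sum_i\frac{\mathbf 1\{j,j'\in S_i\}}{|S_i|^2}\,(Y_{i,jj}+Y_{i,j'j'}-2Y_{i,jj'})$$
in a variant of the clustering relaxation of Peng and Wei (2007):
$$\hat X\in\arg\min\{\operatorname{tr}(\hat DX):\ X\succeq0,\ X_{jj'}\ge0,\ X\mathbf 1=\mathbf 1,\ X_{jj}\le M/p\}.\tag{3.3}$$
Pairs of words thus serve only to find a larger space that nearly contains the topic space.

### 3.4 Projected Gradient Descent Algorithm

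Put $\varepsilon=\sqrt{p/(nm)}$.

**Algorithm 1.** The inputs are an upper bound $\bar K$ on $K$ and constants $M,\gamma,R,\delta$.

1. Solve (3.3). Let $V$ be the span of the eigenvectors of $\hat X$ with eigenvalue at least $1/2$.
2. Let $\hat K$ be the first $k\in\{1,\dots,\bar K\}$ for which the quadratic form of $\hat L_k$, restricted to $\bigwedge^kV$, has an eigenvalue below $\gamma/2$. Let $\hat\omega$ be a unit eigenvector for its smallest eigenvalue.
3. Define the symmetric matrix $\Omega$ by $\langle f,\Omega f\rangle=\|f\|^2-\|f\wedge\hat\omega\|^2$. Let $U$ hold its $\hat K$ leading orthonormal eigenvectors.
4. Run projected gradient descent for $\hat F(B)=\langle\wedge B,\hat L_{\hat K}(\wedge B)\rangle$ on the convex set
$$\mathcal C=\{B:\ U^\top B=pI,\ \|B-U\|\le\delta,\ \text{all rows of }B\text{ have norm}\le2R\}.$$
Return the first iterate $\hat B$ whose directional derivatives satisfy
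$$\hat F'(\hat B)[\hat B-B]\le\varepsilon^2\qquad\text{for all }B\in\mathcal C.\tag{3.4}$$

If no $k$ qualifies or $\mathcal C$ is empty, return $\hat K=1$ and $\hat B=\mathbf 1$. The matrix $\Omega$ is the one-particle density matrix of $\hat\omega$ (Coleman, 1963).

## 4 Theoretical Properties

### 4.1 Regularity Assumptions

**Assumption 4.1 (Non-degeneracy).** We have $K\le\bar K$, $p>K$, $A\in[l_a,u_a]^{p\times K}$ and $\sigma_K(A)\ge c_A\sqrt p$, where $l_a,c_A>0$.

**Assumption 4.2 (Overlap).** There are $c_0,C_0>0$ such that, for every $T$ with $2\le|T|\le K+1$,
$$c_0I\preceq\frac1n\sum_{i=1}^n\mathbb E\left[\chi_i\Big(\frac p{|S_i|}\Big)^{|T|}\mathbf 1\{T\subset S_i\}\,w_iw_i^\top\right]\preceq C_0I.$$

Gao et al. (2026) impose the same bounds on $A$. Assumption 4.2 says that small word sets have comparable probabilities and do not force the weights into a hyperplane. It concerns expectations, so most of these sets may be absent from the corpus.

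**Proposition 4.1 (H-Multinomial documents).** *Let $p\ge2K+2$ and $1\le\mu\le p$. Suppose that the supports are generated as in Section 2, with the entries of $P$ in $[l_p\mu/p,\ \mu/p]$. Suppose also that $n^{-1}\sum_i\mathbb E[w_iw_i^\top]\succeq c_WI$, and that $s_i\ge\max\{2,\rho_0\min(|S_i|,\mu)\}$ for nonempty documents. Then Assumption 4.2 holds with $m=\max(1,l_p\mu/4)$, and with $\rho,c_0,C_0$ depending only on $\bar K$ and the positive constants $l_p,c_W,\rho_0$.*

### 4.2 Initialization and Main Results

Let $U_*=(u_1,\dots,u_K)$ be an orthonormal basis of the topic space, and extend it to an orthonormal basis of $\mathbb R^p$. Define $N_ku_I=|[K]\setminus I|\,u_I$ for $|I|=k$. This operator counts the topic directions missing from a form.

**Theorem 4.1 (Spectral gap).** *Under Assumptions 4.1 and 4.2, put $\gamma=c_0c_A^2/u_a^2$ and $\Gamma=C_0\bar Ku_a^2/l_a^2$. Then*
$$\gamma N_k\preceq L_k\preceq\Gamma N_k,\qquad1\le k\le K.$$
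*In particular, $L_k\succeq\gamma I$ for $k<K$. The kernel of $L_K$ is spanned by $\wedge A$, and its other eigenvalues are at least $\gamma$.*

The gap allows Steps 1–3 to reach a basin in which Step 4 converges, so no initialization assumption is needed.

**Theorem 4.2 (Global error bound).** *Under Assumptions 4.1 and 4.2, there are $M,R,\delta,C$, depending only on $\bar K,l_a,u_a,c_A,c_0,C_0,\rho$, such that Algorithm 1 satisfies*
$$\mathbb P\left(\|\Pi_{\hat B}-\Pi_A\|_F>t\sqrt{\frac p{nm}}\right)\le\frac Ct\qquad\text{for all }t>0.$$
*The algorithm uses one semidefinite program, a bounded number of eigendecompositions, and a number of projected gradient steps polynomial in $n$ and $p$.*

For documents of bounded length, order $p$ documents give any fixed accuracy. In the regime $\mu=p$ of Gao et al. (2026), the rate is $n^{-1/2}$. Their Corollary 4.1 gives $\log(n+p)/\sqrt{\min(n,p)}$ for the topic space, under local initialization and regularity conditions along the trajectory. That corollary also covers the individual factors and temporal drift, which we do not treat.

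Our rate cannot be improved even if the weights and the occurrence probabilities are known.

**Theorem 4.3 (Minimax lower bound).** *Let $1\le\mu\le p$, let every entry of $P$ equal $\mu/(2p)$, let $s_i=2|S_i|$, and fix any $w_1,\dots,w_n$. For $p\ge p_0(K)$ and an absolute constant $c>0$,*
$$\inf_{\hat\Pi}\sup_A\ \mathbb P\left(\|\hat\Pi-\Pi_A\|_F\ge c\min\Big\{1,\sqrt{\frac p{n\mu}}\Big\}\right)\ge\frac12.$$
*The supremum is over $A\in\mathcal A$ with entries in $[3/4,5/4]$ and $\sigma_K(A)\ge\sqrt{p/K}/8$.*

Theorem 4.2 covers documents with exactly $K+1$ distinct words and two repetitions. In the model of Section 3.2, both numbers are minimal.

**Proposition 4.2 (Shortest documents).** *Let $K\ge2$ and let $K+1$ divide $p$. Suppose that either (i) $|S|=K$ and $s$ is arbitrary, or (ii) $s=1$ and $|S|$ has any fixed positive value. Then two models have identical document laws and topic spaces at distance at least $c(K)>0$. In both models Assumption 4.1 holds, $S$ is uniform among sets of its size, and $\mathbb E[ww^\top\mid S]\succeq c(K)I$.*

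### 4.3 Consistent Estimation of $K$

**Theorem 4.4 (Consistency of $\hat K$).** *Under the conditions of Theorem 4.2, $\mathbb P(\hat K\ne K)\le C\sqrt{p/(nm)}$.*

The estimator of Gao et al. (2026) requires $P$ to have rank $K$. Theorem 4.4 applies even when all topics have the same occurrence probabilities.

## 5 Conclusion

Support-dependent normalization raises the order of co-occurrence needed for $K$ topics from $2$ to $K+1$. This gives a precise reason to keep the hypergraph, since no skeleton of fixed order serves for all $K$. For fixed $K$, the topic space can nevertheless be estimated at the rate that would be optimal if the document weights were known.

Theorems 2.1 and 2.2 hold for a fixed repetition total. They do not exclude good low-order approximations for long documents. The constants in Theorem 4.2 grow rapidly with $\bar K$, and the algorithm has not been tested numerically. The optimal dependence on $K$ and the case of very unequal word frequencies remain open.

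## Supplementary Material

### Appendix A. Proofs for Section 2

#### A.1 Proof of Proposition 2.1

For $|T|=K+1$, the skeleton determines
$$\mathbb E\big[\mathbf 1\{T\subset S\}(r_Tr_T^\top-\operatorname{diag}r_T)\big]=s(s-1)\,A_T\,\mathbb E\left[\frac{\mathbf 1\{T\subset S\}\,ww^\top}{\lambda(S)^2}\right]A_T^\top.$$
The middle matrix is positive definite. Hence any competing $A'$ satisfies $\operatorname{col}(A_T)\subset\operatorname{col}(A'_T)$. Choose a $K$-set $I$ with $A_I$ invertible, and take $T=I\cup\{j\}$ for each $j\notin I$. Then $A'_I$ is invertible and $A'(A'_I)^{-1}=AA_I^{-1}$. ∎

#### A.2 Two lemmas

The first lemma is a standard perturbation of a mixing law, used for panel models by Chamberlain (2010).

**Lemma A.1.** *Let $\psi_0=1,\psi_1,\dots,\psi_N$ be bounded and linearly independent in $L^2(G)$. Suppose that $\psi'_a$ and $\psi''_a$ are sufficiently close to $\psi_a$ in the supremum norm, with $\psi'_0=\psi''_0=1$. Then some probability law $G'$ with $1/2\le dG'/dG\le3/2$ satisfies $\int\psi'_a\,dG'=\int\psi''_a\,dG$ for all $a$.*

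*Proof.* Put $dG'=(1+\sum_bc_b\psi_b)\,dG$. The equations become
$$\sum_bc_b\int\psi'_a\psi_b\,dG=\int(\psi''_a-\psi'_a)\,dG.$$
The matrix is close to an invertible Gram matrix, and the right side is small. Hence the solution is small. The equation for $a=0$ gives total mass one. ∎

Let $\mathcal P_d$ be the span of the set functions $S\mapsto\mathbf 1\{T\subset S\}$ with $|T|\le d$. We call these functions monomials of degree $|T|$. Put $z(S)=A^\top\mathbf 1_S\in\mathbb R^K$.

**Lemma A.2.** *If $p\ge2KD$, there is a family $\mathcal H$ of monomials with the following property. For almost every $A\in\mathcal A$ and every $d\le D$, the functions $z^\beta h$ with $h\in\mathcal H$, $\beta\in\mathbb Z_{\ge0}^K$ and $\sum_k\beta_k+\deg h\le d$ form a basis of $\mathcal P_d$.*

*Proof.* Split $[p]$ into $K$ blocks of size at least $2D$. First let the columns of $A$ be the indicators of these blocks.

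On block $k$, multiplication by $z_k$ induces a map $\mathcal P_{a-1}/\mathcal P_{a-2}\to\mathcal P_a/\mathcal P_{a-1}$. Its matrix is the inclusion matrix of $(a-1)$-sets in $a$-sets. This map is injective whenever the block has at least $2a-1$ elements (Gottlieb, 1966), and so for all $a\le D$. In each degree, choose monomials forming a basis of a complement of its image. By induction, their products with powers of $z_k$ give a basis in each degree up to $D$ on that block. Taking products over the blocks gives $\mathcal H$ and proves the basis property for this $A$.

For general $A$, the property says that finitely many determinants are nonzero. These determinants are nonzero polynomials in $A$, homogeneous in each column. They are therefore nonzero almost everywhere on $\mathcal A$. ∎

#### A.3 Proof of Theorem 2.1

Put $D=K+2s$ and $\ell_S(w)=z(S)^\top w$. Almost every $A\in\mathcal A$ has three properties:

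- Lemma A.2 holds.
- Every $K$ rows of $A$ are linearly independent.
- For $S\ne\emptyset,[p]$, the affine function $\ell_S$ on $\Delta$ is not proportional to any $q_j$, any $1-q_j$, or any $\ell_{S'}$ with $S'\ne S,\emptyset$.

For the last property, note that $z(S)$ ranges over an open subset of $\mathbb R^K$. Also, $z_1(S)z_2(S')-z_1(S')z_2(S)$ is a nonzero polynomial, homogeneous in each column of $A$. Since $\ell_{[p]}=p$, the property implies that $\ell_S$ is nonconstant.

Let $\mathcal F$ be the finite-dimensional space of functions $f(S,y)=f_1(S,y)+f_2(S,y)+f_3(S)$ of the following form. The first term is
$$f_1(S,y)=\sum_{|T|\le K}\mathbf 1\{T\subset S\}\,g_T(y_T),\tag{A.1}$$
with polynomials $g_T$ of degree at most $s$. The second is a polynomial in $y_S$ of degree at most $s$, and is zero for $|S|>K$. The third is arbitrary. Define $\Psi_Af(w)=\mathbb E[f(S,\theta)\mid w]$.

Every probability in the theorem has the form $\int\Psi_Af\,dG$, with $f\in\mathcal F$ not depending on $A$ or $G$. For the skeleton, this holds because the law of $d_T$ given $(S,\theta)$ is a polynomial in $\theta_{S\cap T}$ determined by $S\cap T$. Möbius inversion then puts it in the form (A.1).

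**Claim.** *If $\Psi_Af=0$, then for every nonempty $S$ the function $f(S,\cdot)$ is constant on $\{y:y(S)=1\}$.*

*Step 1: separating the supports.* The function $\Psi_Af$ is rational in $w$. The term for a nonempty $S$ is
$$\prod_{j\in S}q_j\prod_{j\notin S}(1-q_j)\cdot\frac{Q_S}{\ell_S^s},\qquad\deg Q_S\le s.$$
If $S\ne[p]$, the irreducible polynomial $\ell_S$ divides neither the products nor any other denominator. Hence $\ell_S^s$ divides $Q_S$, and $f(S,Aw/\ell_S(w))$ is constant in $w$. For $K<|S|<p$, the same then holds for $f_1$.

*Step 2: passing to polynomials.* By Lemma A.2, for all $S$ and all $w\in\mathbb R^K$,
$$f_1(S,Aw)=\sum_{h\in\mathcal H}h(S)F_h(z(S),w).$$
Here $F_h$ has degree at most $K-\deg h$ in $z$ and at most $s$ in $w$. For $w,w'\in\Delta$, put
$$E_h(z)=(z^\top w)^s(z^\top w')^s\left\{F_h\Big(z,\frac w{z^\top w}\Big)-F_h\Big(z,\frac{w'}{z^\top w'}\Big)\right\}.$$
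This is a polynomial of degree at most $D-\deg h$. Thus $\sum_hh(S)E_h(z(S))$ lies in $\mathcal P_D$, and by Step 1 it vanishes for $K<|S|<p$.

Since $p-1-2D>K$, these sets contain a Hamming ball of radius $D$. A function in $\mathcal P_D$ that vanishes on such a ball is zero, by Möbius inversion around the center. Lemma A.2 now gives $E_h=0$ for every $h$.

Therefore $\kappa_h(z)=F_h(z,w/z^\top w)$ does not depend on $w\in\Delta$. Two vertices of $\Delta$ give the coprime denominators $z_1^s$ and $z_2^s$, so $\kappa_h$ is a polynomial. Its degree is at most $K-\deg h$. The polynomial $F_h-\kappa_h$ vanishes on the open part $\{w>0\}$ of the smooth irreducible quadric $z^\top w=1$, so it is divisible by $z^\top w-1$. Summing over $h$ gives
$$f_1(S,Aw)=\kappa(S)+\{\ell_S(w)-1\}H(S,w),\qquad w\in\mathbb R^K,\tag{A.2}$$
where $\kappa\in\mathcal P_K$, $H(\cdot,w)\in\mathcal P_{K-1}$, and $H$ is polynomial in $w$.

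*Step 3: removing $A$.* By (A.2), $H(S,\cdot)$ is invariant under translation by $\ker A_S$. It is therefore a polynomial in $A_Sw$. Möbius inversion gives polynomials $h_T$ with
$$H(S,w)=\sum_{|T|\le K-1}\mathbf 1\{T\subset S\}h_T(A_Tw).$$
Consider the function
$$f_1(S,y)-\kappa(S)-\{y(S)-1\}\sum_{|T|\le K-1}\mathbf 1\{T\subset S\}h_T(y_T).$$
It has the form $\sum_{|T|\le K}\mathbf 1\{T\subset S\}\tilde g_T(y_T)$, and it vanishes for all $S$ when $y=Aw$. Hence $\tilde g_T(A_Tw)=0$ for all $T$ and $w$. Because $|T|\le K$, the map $A_T$ is onto, and so $\tilde g_T=0$. Thus $f_1(S,y)=\kappa(S)$ whenever $y(S)=1$.

For $1\le|S|\le K$, Step 1 now shows that $f_2(S,\cdot)$ is constant on $\{A_Sw/\ell_S(w):w\in\Delta\}$. This set has nonempty interior in the hyperplane $y(S)=1$ of $\mathbb R^S$. The claim follows.

The law of $S$ given $w$ does not involve $A$. The claim therefore implies $\ker\Psi_A\subset\ker\Psi_{A'}$ for every $A'\in\mathcal A$.

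Choose a basis $f^{(0)}=1,f^{(1)},\dots$ of a complement of $\ker\Psi_A$. The rational functions $\psi_a=\Psi_Af^{(a)}$ are linearly independent in $L^2(G)$, since $G$ has an absolutely continuous part. Apply Lemma A.1 with $\psi''_a=\psi_a$ and $\psi'_a=\Psi_{A'}f^{(a)}$. For $A'$ near $A$, this gives $\int\Psi_{A'}f\,dG'=\int\Psi_Af\,dG$ for all $f\in\mathcal F$. ∎

#### A.4 Proof of Theorem 2.2

Put $J=K+1$ and split the words into $J$ blocks of size $N$. The rows of $A$ in block $j$ all equal row $j$ of a positive $J\times K$ matrix $\mathsf A$ with column sums $J$.

Choose $\mathsf A$ so that $\det[v,\mathsf A]\ne0$ for every nonzero rational $v$. Almost every choice has this property. The normal vector $u$ of $\operatorname{col}(\mathsf A)$ then has rationally independent coordinates. Since $J\ge3$, it lies in no plane spanned by two integer vectors. Hence $\mathsf A^\top$ maps nonproportional integer vectors to nonproportional vectors.

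Let $x_j$ count the words of $S$ in block $j$. The law $\pi_N$ of $x$ converges, with all moments, to a product $\pi_\infty$ of Poisson laws with mean $\mu/J$.

Let $\mathcal F$ now consist of the polynomials $f(x,y)$ of degree at most $K$ in $x$ and at most $s$ in $y$ whose restriction to $x_j=0$ does not involve $y_j$, for each $j$. Put
$$\Psi_{\mathsf A,N}f(w)=\sum_x\pi_N(x)\,f\Big(x,\frac{\mathsf Aw}{x^\top\mathsf Aw}\Big).$$
The term $x=0$ is well defined because $f(0,\cdot)$ is constant. If $T$ has $\alpha_j$ words in block $j$, then $\mathbb P(T\subset S\mid x)=\prod_j\binom{x_j}{\alpha_j}/\binom N{\alpha_j}$. By (A.1), every skeleton probability is therefore $\int\Psi_{\mathsf A,N}f\,dG$ for some $f\in\mathcal F$ not depending on $\mathsf A$ or $G$.

Let $\mathcal F_0$ be the subspace of those $f$ that agree with a polynomial $\kappa(x)$ whenever $y>0$ and $x^\top y=1$. For such $f$, the function $\Psi_{\mathsf A,N}f$ is a constant independent of $\mathsf A$. We show that if $\Psi_{\mathsf A,\infty}f$ is constant, then $f\in\mathcal F_0$.

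*Step 1: separating the rays.* For almost all $\lambda,\lambda'\in\mathsf A\Delta$, the numbers $\tau_x=x^\top\lambda'/x^\top\lambda$ differ on distinct integer rays. They lie in a compact subset of $(0,\infty)$. For $x\ne0$, expand
$$f\Big(x,\frac{t\lambda+\lambda'}{x^\top(t\lambda+\lambda')}\Big)=\sum_{b=0}^s\frac{c_b(x)}{(t+\tau_x)^b},\qquad c_b(x)=O(|x|^K).$$
The sum over $x\neq0$ with weights $\pi_\infty(x)$ is constant for $t>0$. By analytic continuation, it is constant off the negative real axis.

For $b=s,s-1,\dots,1$ in turn, multiply this sum by $(t+\tau_x)^b$ and let $t$ approach $-\tau_x$ vertically. Dominated convergence gives
$$\sum_{k\ge1}\pi_\infty(kx)\,c_b(kx)=0$$
for every primitive $x$, meaning one whose coordinates have greatest common divisor one. With $\nu=\sum_jx_j$, we have $\pi_\infty(kx)/\pi_\infty(x)\le(\mu/\nu)^{(k-1)\nu}$. Thus, for $b\ge1$, $c_b(x)$ decays faster than every power along primitive vectors. The same follows for the polynomial
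$$E(x)=(x^\top\lambda)^s(x^\top\lambda')^s\left\{f\Big(x,\frac{\lambda'}{x^\top\lambda'}\Big)-f\Big(x,\frac\lambda{x^\top\lambda}\Big)\right\}.$$
Fixing positive integers $x_2,\dots,x_J$ and letting $x_1$ run through the primes shows that $E=0$. By continuity, this holds for all $\lambda,\lambda'\in\mathsf A\Delta$.

*Step 2: counting degrees.* As in Appendix A.3, coprime denominators show that $\kappa(x)=f(x,\lambda/x^\top\lambda)$ is a polynomial of degree at most $K$. After clearing denominators, this identity is homogeneous in $\lambda$ and extends to $\operatorname{col}(\mathsf A)$. Hence $g=f-\kappa$ vanishes when $x^\top y=1$ and $u^\top y=0$.

If $x_j=0$, we can change $y_j$ to arrange $u^\top y=0$ without changing $g$ or $x^\top y$. So, for fixed $y>0$, the restriction of $g(\cdot,y)$ to $\{x^\top y=1\}$ vanishes on the $K+1$ distinct hyperplanes $x_j=0$. Its degree is at most $K$, so it is zero. Thus $f\in\mathcal F_0$.

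*Step 3: perturbing.* Take $f^{(0)}=1$ and a basis $f^{(1)},f^{(2)},\dots$ of a complement of $\mathcal F_0$. By Steps 1 and 2, the functions $\psi_a=\Psi_{\mathsf A,\infty}f^{(a)}$ are linearly independent. Lemma A.1 applies to $\psi'_a=\Psi_{\mathsf A',N}f^{(a)}$ and $\psi''_a=\Psi_{\mathsf A,N}f^{(a)}$ for all large $N$ and all $\mathsf A'$ in a fixed neighborhood of $\mathsf A$. Choose
$$\mathsf A'=\mathsf A+v(\mathbf 1_1-\mathbf 1_2)^\top,\tag{A.3}$$
where $v\notin\operatorname{col}(\mathsf A)$ is small and has sum zero. The distance between the two topic spaces is positive and does not depend on $N$. The bounds on the entries and singular values hold because $\mathsf A$ and $\mathsf A'$ are fixed. ∎

### Appendix B. Proofs of the upper bounds

#### B.1 Proof of Proposition 4.1

Condition on $w_i$. Then $\mathbb P(T\subset S_i)\asymp(\mu/p)^{|T|}$. The number $N$ of words of $S_i$ outside $T$ is independent of this event and has mean in $[l_p\mu/2,\mu]$.

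Chernoff's inequality gives $\mathbb P(N\le l_p\mu/4)\le e^{-l_p\mu/16}$. Hence $\mathbb E(|T|+N)^{-|T|}\le C\mu^{-|T|}$, which proves the upper bound.

Combining the same inequality with Markov's inequality, we have $m\le|T|+N\le C'\mu$ with probability bounded below, for some $C'\ge1$. On this event and $\{T\subset S_i\}$, we have $\chi_i=1$ with $\rho=\rho_0/C'$. This proves the lower bound. ∎

#### B.2 Proof of Theorem 4.1

Put $\bar\lambda_i=\lambda_i(S_i)/|S_i|\in[l_a,u_a]$. Given $(w_i,S_i,s_i)$, the mean of $Y_i$ on $S_i\times S_i$ is $\bar\lambda_i^{-2}Aw_iw_i^\top A^\top$. Let $z_T\in\mathbb R^K$ have entries $(A_{\cdot l}\wedge\omega)_T$, where $A_{\cdot l}$ is column $l$ of $A$. By (3.1),
$$\langle\omega,L_k\omega\rangle=\sum_{|T|=k+1}\frac1n\sum_i\mathbb E\left[\chi_i\,\frac{\mathbf 1\{T\subset S_i\}}{|S_i|^{k+1}}\,\frac{(w_i^\top z_T)^2}{\bar\lambda_i^2}\right].$$
By Assumption 4.2, this lies between $c_0/u_a^2$ and $C_0/l_a^2$ times $\sum_l\|A_{\cdot l}\wedge\omega\|^2$. By the singular value decomposition of $A$, the latter sum lies between $c_A^2$ and $Ku_a^2$ times
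$$\sum_{l\le K}\|u_l\wedge\omega\|^2=\sum_I|[K]\setminus I|\,\langle\omega,u_I\rangle^2=\langle\omega,N_k\omega\rangle.\qquad∎$$

#### B.3 Concentration

Define $Z_i=\operatorname{tr}Y_i/|S_i|$, $\alpha_i=\mathbf 1_{S_i}/|S_i|$, and
$$v_{i1}=(1+Z_i)\alpha_i,\qquad v_{i2}=r_i/s_i,\qquad v_{i3}=(Y_{i,jj}/|S_i|)_{j\le p}.$$
All are set to zero when $\chi_i=0$.

Condition on $(w_i,S_i,s_i)$ with $\chi_i=1$, and drop the index $i$. We have $\theta_j\le C/|S|$, $s\ge\max(2,\rho|S|)$, and
$$\mathbb Er_j^2\le s\theta_j+(s\theta_j)^2,\qquad\mathbb E\{r_j(r_j-1)\}^2\le(s\theta_j)^4+4(s\theta_j)^3+2(s\theta_j)^2.$$
These give $\mathbb E|v_2|^2+\mathbb E|v_3|^2\le C/|S|$ and $\mathbb EZ^2\le|S|\,\mathbb E|v_3|^2\le C$. Consequently,
$$\mathbb E|v_{ib}|^2\le C/m,\qquad b=1,2,3.\tag{B.1}$$

The next lemma is a Gaussian contraction argument of the kind used by Bartlett and Mendelson (2002).

**Lemma B.1.** *Let $\vartheta$ range over a compact set, and let $f_a(\vartheta)\in\mathbb R^p$ be a bounded number of continuous maps with $\|f_a(\vartheta)\|\le h$. Let $\psi_i(\vartheta)$ depend on document $i$ and vanish at a common point $\vartheta_0$. Suppose that*
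$$|\psi_i(\vartheta)-\psi_i(\vartheta')|\le C\sum_{a,b}\big|v_{ib}^\top\{f_a(\vartheta)-f_a(\vartheta')\}\big|.$$
*Then $\mathbb E\sup_\vartheta|n^{-1}\sum_i(\psi_i-\mathbb E\psi_i)|\le C'h\varepsilon$.*

*Proof.* By symmetrization and $\psi_i(\vartheta_0)=0$, it suffices to bound $n^{-1}\mathbb E\sup\sum_ig_i\psi_i$ for independent standard normal $g_i$. Given the documents, the Sudakov–Fernique inequality bounds the expected supremum by a constant times
$$\sum_{a,b}\mathbb E\sup_\vartheta f_a(\vartheta)^\top\sum_ig_{iab}v_{ib}\ \le\ h\sqrt p\,\sum_{a,b}\Big(\sum_i|v_{ib}|^2\Big)^{1/2},$$
where the $g_{iab}$ are again independent standard normal. Now apply (B.1). ∎

Let $R=\sqrt{\bar K}u_a/c_A$, which bounds the row norms of $U_*$. Here $\hat F$ is taken with $K$ columns, and $F=\mathbb E\hat F$. Define
$$\begin{aligned}
\Xi_1&=p^{-2}\sup|f^\top(\hat D-\mathbb E\hat D)g|,\\
\Xi_2&=\max_{k\le K}\sup|\langle\wedge B,(\hat L_k-L_k)(\wedge B')\rangle|,\\
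\Xi_3(h)&=\sup|(\hat F-F)'(U_*+H)[H]|.
\end{aligned}$$
The entries of $f,g,B,B'$ range over $[-1,1]$. The matrix $H$ satisfies $\|H\|\le h$ and has row norms at most $3R$. We claim that
$$\mathbb E\Xi_1+\mathbb E\Xi_2\le C\varepsilon,\qquad\mathbb E\Xi_3(h)\le Ch\varepsilon.\tag{B.2}$$

Writing $\circ$ for the entrywise product, we have
$$\frac{f^\top Y_ig}{|S_i|^2}=\frac{s_i}{s_i-1}(v_{i2}^\top f)(v_{i2}^\top g)-\frac{v_{i2}^\top(f\circ g)}{s_i-1}.$$
The summand in $\Xi_1$ is
$$(v_{i3}^\top f)(\alpha_i^\top g)+(v_{i3}^\top g)(\alpha_i^\top f)-2f^\top Y_ig/|S_i|^2.$$
Since $|v_{i3}^\top f|\le Z_i$, Lemma B.1 applies with the maps $f$, $g$ and $f\circ g$.

By (3.2), each summand in $\Xi_2$ or $\Xi_3$ is $Z_i$ times a polynomial in $\alpha_i$-averages, plus a polynomial in $\alpha_i$- and $v_{i2}$-averages. The coefficients and averages are bounded. The averaged vectors are the columns of $(B,B')$ or $(U_*,H)$ and their pairwise entrywise products. Those involving $H$ have norm at most $Ch$, and those involving only $U_*$ are fixed. Lemma B.1 gives the rest of (B.2).

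#### B.4 Proof of Theorems 4.2 and 4.4

*Step 1: the radius $\delta$.* Put $\omega_*=\wedge U_*$ and expand $\wedge(U_*+tH)=\omega_*+\sum_{k\ge1}t^k\omega_k$. Then
$$\|\omega_k\|\le\tbinom Kk\|H\|^k,\qquad\langle\omega_1,N_K\omega_1\rangle=\|(I-\Pi_A)H\|^2.$$
By Theorem 4.1, $L_K\omega_*=0$ and $L_K\preceq\Gamma KI$. Differentiating at $t=1$ gives, for $\|H\|\le1$,
$$F'(U_*+H)[H]\ge2\gamma\|(I-\Pi_A)H\|^2-C_1\|H\|^3.\tag{B.3}$$
Set $\delta=\min\{1/2,\gamma/(4C_1)\}$.

*Step 2: the space $V$.* Let $a_j$ be row $j$ of $A$, and let $D=\mathbb E\hat D$. Assumption 4.2 gives $D_{jj'}\asymp|a_j-a_{j'}|^2$. Every feasible $X$ in (3.3) is doubly stochastic, so $0\preceq X\preceq I$ and
$$\operatorname{tr}(DX)\asymp\sum_{j,j'}X_{jj'}|a_j-a_{j'}|^2=2\operatorname{tr}\{A^\top(I-X)A\}.$$

Let $M=b^{\bar K+2}$ for an integer $b$ chosen below. Partition the words by a grid of $b^K$ equal cubes in $[0,u_a]^K$. Cells with fewer than $p/M$ words contain at most $p/b^2$ words in total, and we merge them into the largest cell. The matrix $X^0$ that averages over the resulting cells is feasible and satisfies $p^{-1}\operatorname{tr}(DX^0)\le Cb^{-2}$.

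Following Guédon and Vershynin (2016), we use Grothendieck's inequality. It states that $|\operatorname{tr}(EX)|\le2\max_{f,g\in[-1,1]^p}f^\top Eg$ whenever $X\succeq0$ has diagonal at most one. Thus $p^{-1}|\operatorname{tr}\{(\hat D-D)X\}|\le2M\Xi_1$ on the feasible set. Comparing $\hat X$ with $X^0$ and using $I-\Pi_V\preceq2(I-\hat X)$, we obtain
$$\eta^2:=\|(I-\Pi_V)U_*\|^2\le C_2(b^{-2}+M\Xi_1),$$
where $C_2$ does not depend on $b$.

Also $\Pi_V\preceq2\hat X$. Hence $\dim V\le2M$, and unit vectors in $V$ have entries bounded by $\sqrt{2M}$. For $k\le K$, the restriction of $\hat L_k-L_k$ to $\bigwedge^kV$ therefore has operator norm at most $\xi:=(2M)^{2K}\Xi_2$.

Choose $b$ so that $\Gamma\bar KC_2b^{-2}\le\gamma\delta^2/32$. By (B.2) and Markov's inequality, the event
$$\mathcal E=\{\Gamma K\eta^2+\xi\le\gamma\delta^2/16\}$$
has probability at least $1-C\varepsilon$. In Steps 3 and 4 we work on $\mathcal E$.

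*Step 3: the rank and the initial estimate.* For $k<K$, all restricted eigenvalues are at least $\gamma-\xi>\gamma/2$.

For $k=K$, consider $\omega=\wedge(\Pi_VU_*)$, the projection of $\omega_*$ onto $\bigwedge^KV$. It satisfies
$$\|\omega_*-\omega\|^2=1-\det(U_*^\top\Pi_VU_*/p)\le\eta^2\le1/2.$$
Its empirical Rayleigh quotient is thus at most $2\Gamma K\eta^2+\xi<\gamma/2$. Hence $\hat K=K$, and
$$\langle\hat\omega,N_K\hat\omega\rangle\le(2\Gamma K\eta^2+2\xi)/\gamma\le\delta^2/8.$$

In any orthonormal basis, $\langle u_l,\Omega u_l\rangle=\sum_{I\ni l}\langle\hat\omega,u_I\rangle^2$. Therefore $0\preceq\Omega\preceq I$, $\operatorname{tr}\Omega=K$, and $\operatorname{tr}(\Omega\Pi_A)=K-\langle\hat\omega,N_K\hat\omega\rangle$. It follows that $\|\Omega-\Pi_A\|_F^2\le\delta^2/4$. Since $\Pi_U$ is a nearest rank-$K$ projection to $\Omega$,
$$\|\Pi_U-\Pi_A\|_F\le\delta.\tag{B.4}$$

*Step 4: refinement.* Put $Q=(U^\top U_*/p)^{-1}$. By (B.4), the principal angles $\varphi_l$ between the two spaces satisfy $\sum_l\sin^2\varphi_l\le\delta^2/2$. Thus
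$$\|Q\|_{op}\le2,\qquad\|Q^{-1}\|_{op}\le1,\qquad\|U_*Q-U\|^2=\sum_l\tan^2\varphi_l\le\delta^2.$$
So $U_*Q\in\mathcal C$. In particular, the algorithm does not return its default value on $\mathcal E$, which proves Theorem 4.4.

Let $H=\hat BQ^{-1}-U_*$ and $h=\|H\|$. Then $h\le2\delta$, the rows of $H$ have norm at most $3R$, and $U^\top H=0$. The last fact and (B.4) give $\|\Pi_AH\|\le h/2$. By (B.3), $F'(U_*+H)[H]\ge\gamma h^2$.

We have $\hat F(BQ)=\det(Q)^2\hat F(B)$ and $\det(Q)^2\ge1$. Hence (3.4), applied with $B=U_*Q$, gives $\hat F'(U_*+H)[H]\le\varepsilon^2$. Therefore
$$\gamma h^2\le\varepsilon^2+\Xi_3(h).$$

Let $t^2\ge2/\gamma$. If $2^at\varepsilon<h\le2^{a+1}t\varepsilon$ for an integer $a\ge0$, then $\Xi_3(2^{a+1}t\varepsilon)\ge\gamma4^at^2\varepsilon^2/2$. By (B.2), this has probability at most $C2^{-a}/t$. Sum over $a$ and use $\|\Pi_{\hat B}-\Pi_A\|_F\le\sqrt2\,h$. After enlarging $C$, we obtain for all $t>0$
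$$\mathbb P(\|\Pi_{\hat B}-\Pi_A\|_F>t\varepsilon)\le C(\varepsilon+1/t).$$
The error never exceeds $\sqrt{2\bar K}$, so we may assume $\varepsilon\le\sqrt{2\bar K}/t$. This gives the stated bound.

*Step 5: the number of iterations.* Since $Z_i\le p$, formula (3.2) bounds $|\hat F|$ and the Lipschitz constant of its gradient on $\mathcal C$ by a quantity $\beta$ polynomial in $p$. A projected step $B\mapsto B^+$ of size $1/\beta$ satisfies
$$\hat F(B)-\hat F(B^+)\ge\frac\beta2\|B^+-B\|^2,\qquad\max_{B'\in\mathcal C}\hat F'(B^+)[B^+-B']\le2\beta\|B^+-B\|.$$
Each step that fails (3.4) therefore lowers $\hat F$ by at least $\varepsilon^4/(8\beta)$. As $\varepsilon^{-2}\le n$, there are at most $16\beta^2n^2$ such steps. ∎

### Appendix C. Proofs of the lower bounds

#### C.1 Proof of Theorem 4.3

In the first half of the vocabulary, choose vectors $z_1,\dots,z_K\in\{0,\pm1\}^p$ with sum zero and disjoint supports of size $2\lfloor p/(4K)\rfloor$. Put $p'=\lfloor p/4\rfloor$. For $\xi\in\{\pm1\}^{p'}$, let $\bar\xi$ equal $(\xi,-\xi)$ on $2p'$ of the remaining words, and zero elsewhere.

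Let $A^\xi$ have columns $\mathbf 1+z_k/4$, with $\tau\bar\xi$ added to the first column, where $\tau\le1/4$. These matrices belong to the stated class.

By Hoeffding's inequality, there are $e^{cp}$ sign vectors whose pairwise inner products have absolute value at most $p'/2$. For two of them, project onto the vectors of the form $(x,-x)$ on the $2p'$ chosen words. The first column of $A^\xi$ maps to $\tau\bar\xi$, while $\operatorname{col}(A^{\xi'})$ maps onto the line through $\bar\xi'$. That column has norm $\|\cdot\|$ at most $5/4$, so $\|\Pi_{A^\xi}-\Pi_{A^{\xi'}}\|_F\ge c\tau$.

The supports have the same law under all hypotheses, and $\theta_j^\xi/\theta_j^{\xi'}=1+O(\tau)$ on the support. Each repetition therefore contributes at most $C\tau^2$ to the Kullback–Leibler divergence, and the total is at most $Cn\mu\tau^2$. Fano's inequality with $\tau=c'\min\{1,\sqrt{p/(n\mu)}\}$ and small $c'$ completes the proof. ∎

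#### C.2 Proof of Proposition 4.2

Use the block matrices built from $\mathsf A$ and $\mathsf A'$ in (A.3). Every $K$ rows of $\mathsf A$ are independent, and for small $v$ the same holds for $\mathsf A'$.

(i) Let $w$ be uniform on a small ball around the center of $\Delta$, independently of $S$. The set $S$ misses some block, and we let $j$ be the first such block. Define $w'$ by rescaling $(\mathsf A'_{-j})^{-1}\mathsf A_{-j}w$ to have sum one, where the subscript deletes row $j$. For small $v$, the vector $w'$ is uniformly close to $w$. It therefore lies in $\Delta$ and has a nondegenerate conditional second moment. The two models have the same $\theta$.

(ii) Let $G$ be uniform on $\Delta$. In each model, draw $w$ given $S$ from the law proportional to $\lambda(S)\,G(dw)$. Its density with respect to $G$ is bounded above and below. The repeated word is $j\in S$ with probability $(A\mathbf 1)_j/(A\mathbf 1)(S)$, and $A'\mathbf 1=A\mathbf 1$. ∎
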